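# What the Weakest Link Costs: Horizon Lower Bounds for Class-Independent Objectives in Outcome-Supervised Process Reward Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A process reward model (PRM) can be trained from outcome labels by pooling its step predictions. T. Jia et al. (2026) proved that Softmax-Weighted-Sum (SWS) pooling with cross-entropy is Bayes consistent at low temperature, under a coverage condition with constant $M$. We determine the worst-case data requirement of this method and how much a different objective could save. We consider trajectories of at most $N$ steps and a class of binary monotone verifiers that contains the truth and has VC dimension at most $d$, where $d$ exceeds an absolute constant. The goal is to locate the first error exactly on all but an $\varepsilon$ fraction of trajectories, with constant confidence.

SWS with cross-entropy needs $\tilde\Theta(MN^2d/\varepsilon)$ trajectories at its best temperature. The best pooled loss needs $\tilde\Theta(MNd/\varepsilon)$. Our main theorem shows that, for $d\ge N$, the remaining factor $N$ is paid by **every objective chosen independently of the verifier class**, even one that is non-additive, randomized, or able to inspect the verifier outside the sample. A rule that compares candidate verifiers in pairs needs only $\tilde O(Md/\varepsilon)$ trajectories, so the factor is not forced by outcome supervision.

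## 1 Introduction

A PRM should identify the step at which a reasoning chain first goes wrong. Step annotations are expensive, so one would like to learn this from outcomes alone. T. Jia et al. (2026) treat the task as Multiple Instance Learning (MIL): a trajectory is a bag of prefixes, and it is wrong exactly when one of its prefixes is. They prove that the true step labels are the essentially unique minimizer of the population SWS loss. Their analysis gives no sample complexity.

Existing finite-sample theory approaches the question from two sides.

- ***Stronger supervision.*** If first errors are annotated, their location can be learned with at most logarithmic dependence on $N$ (Balcan et al., 2025).
- ***A weaker goal.*** If only bag labels must be predicted, the dependence on $N$ is again logarithmic (Sabato and Tishby, 2012).

We show that locating errors from outcomes by minimizing a class-independent objective has a polynomial cost in $N$. The reason is a Condorcet cycle. An objective ranks all verifiers on one scale, while the comparisons that the data require need not be transitive.

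In the realizable binary setting of Section 2, with $d$ above an absolute constant, this paper makes three contributions.

- **For arbitrary class-independent objectives**, we prove a lower bound of $\Omega(Md\min\{N,d\}/\varepsilon)$ at constant confidence. At failure probability $1/(4N)$, two candidate verifiers already force $\Omega(MN/\varepsilon)$.
- **For SWS with cross-entropy**, we prove a lower bound of $\Omega(MN^2d/\varepsilon)$, using one example that defeats all temperatures simultaneously.
- **For tightness**, we match the SWS bound, and the general bound when $d\ge N$, up to one logarithm. We also give a class-dependent rule whose guarantee does not involve $N$.

Related work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Process Reward Model

**Trajectories and verifiers.** A trajectory is $\tau=(q,s_1,\dots,s_T)$ with $1\le T\le N$. Its prefixes are $\tau_{:t}=(q,s_1,\dots,s_t)$ for $1\le t\le T$. Questions and steps range over countably infinite sets.

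A *verifier* $h$ maps prefixes to $\{0,1\}$ and is monotone: $h(\tau_{:t})\le h(\tau_{:t+1})$. It *flags* a prefix with value $1$ and *accepts* one with value $0$. The true labeling $y$ is a verifier, and the outcome $y(\tau)=y(\tau_{:T})$ is $1$ for wrong trajectories.

Let $t_h(\tau)$ be the first step that $h$ flags, or $T+1$ if there is none. For a distribution $\mathbb P$ on trajectories, define
$$\operatorname{err}(h)=\mathbb P\big(t_h(\tau)\ne t_y(\tau)\big).$$

**Assumption 2.1** ($M$-Assumption; T. Jia et al., 2026). For every set $S$ of correct prefixes,
$$\mathbb P(\tau\text{ is wrong and has a prefix in }S)\le M\,\mathbb P(\tau\text{ is correct and has a prefix in }S).$$

A problem $(\mathcal H,y,\mathbb P)$ is *admissible* if this assumption holds and $\mathcal H$ is a class of verifiers that contains $y$ and has VC dimension at most $d$. The sample $\mathcal D$ consists of $n$ independent pairs $(\tau,y(\tau))$, with empirical measure $\mathbb P_n$. Throughout, $N\ge2$, $M\ge1$, $d\ge1$ and $0<\varepsilon\le1/8$.

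### 2.2 Training Objectives

**Definition 2.1** (Objective). An *objective* assigns to every sample $\mathcal D$ and every verifier $h$ a score $\Phi(\mathcal D,h)$ in a totally ordered set. It may depend on all numerical parameters and on an independent random seed, but not on $\mathcal H$. It *fails* if some minimizer over $\mathcal H$ has error greater than $\varepsilon$, or if no minimizer exists.

A class-independent tie-breaking order can be appended to the score lexicographically, so our lower bounds cover such tie-breaking too. The *sample complexity* is the least $n_0$ such that the failure probability is at most $\delta$ for all $n\ge n_0$ and all admissible problems.

A *pooled loss* is an objective $\sum_{i=1}^n\ell(\boldsymbol p^i,y(\tau^i))$, where $\boldsymbol p^i$ lists the values of $h$ on the prefixes of $\tau^i$. The function $\ell$ may equal $+\infty$, but is finite when $\max_t p_t$ equals the label.

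The *SWS loss* is the cross-entropy between the outcome and $\sum_t p_te^{p_t/\alpha}/\sum_t e^{p_t/\alpha}$. Put $K=e^{1/\alpha}$. When $k$ of $T$ prefixes are flagged, this loss is
$$\log\Big(1+\frac{T-k}{kK}\Big)\ \text{ if $\tau$ is wrong},\qquad \log\Big(1+\frac{kK}{T-k}\Big)\ \text{ if $\tau$ is correct}.\tag{1}$$

## 3 Analysis

### 3.1 Credit Assignment as a Condorcet Cycle

Outcome labels treat early and late flags differently. A verifier that flags too early also flags some correct trajectories, by Assumption 2.1, and is eventually refuted. A verifier that flags one step late may agree with every outcome. An objective must therefore prefer the earlier of two unrefuted verifiers.

Now let the first error be uniform on $\{1,\dots,N\}$, and shift it by one modulo $N$. The shifted verifier mislocates every error. It is early on only a $1/N$ fraction of wrong trajectories, so refuting it can take about $MN$ samples. Until then, the objective must score the original strictly better than its shift. But $N$ shifts return to the start, so one of these comparisons goes the wrong way.

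Two obstacles separate this idea from a theorem. First, the sample may reveal where on the cycle the truth lies. We prevent this with a group action that moves the truth and fixes the entire sample. Second, one cycle gives failure probability only $1/N$. We amplify it by concentration of measure on a product of many cycles.

### 3.2 Lower Bounds

Below, $c>0$ and $d_0$ are absolute constants.

**Theorem 3.1** (Every objective). *Let $\Phi$ be any objective in the sense of Definition 2.1.*

*(a) If $d\ge d_0$ and $n\le cMd\min\{N,d\}/\varepsilon$, then $\Phi$ fails with probability at least $0.9$ on some admissible problem.*

*(b) For every $n$, there is an admissible problem with $|\mathcal H|=2$ on which $\Phi$ fails with probability at least*
$$\frac1{2N}\exp\Big(-\frac{16\varepsilon n}{MN}\Big).$$

SWS loses a second factor $N$ because it values steps unevenly. At low temperature, (1) rewards moving a flag from step $2$ to step $1$ by about $1/(NK)$. It rewards moving a flag from step $N$ to step $1$ by about $N/K$. One unrefuted early flag can thus pay for about $N^2$ late ones.

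**Theorem 3.2** (Pooled losses). *Let $d\ge d_0$.*

*(a) If $Md\le n\le cMN^2d/\varepsilon$, there is an admissible problem on which the following holds with probability at least $0.9$: for all $\alpha>0$, every minimizer of the SWS loss has error greater than $\varepsilon$.*

*(b) If $Md\le n\le cMNd/\varepsilon$, every pooled loss fails with probability at least $0.9$ on some admissible problem.*

Part (a) applies even when an oracle selects the temperature after seeing the sample. Part (b) does not need $d\ge N$. All proofs are in Appendix B.

## 4 Method

We compare three learning rules, none of which needs to know $M$. Each has an associated factor $\rho$.

1. **SWS** ($\rho=2N^2$). Minimize the SWS loss at $\alpha=1/\log(2nN)$.
2. **Mixed pooling** ($\rho=2N$). Minimize cross-entropy with the pooled prediction $(1-\kappa)\max_tp_t+\frac\kappa T\sum_tp_t$, where $\kappa=1/(4n)$.
3. **Pairwise comparison** ($\rho=1$). Let $V$ be the set of verifiers in $\mathcal H$ that flag no correct trajectory in the sample. Output
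$$\hat h\in\arg\min_{h\in V}\ \max_{h'\in V}\ \mathbb P_n(t_{h'}<t_h).$$

The third rule scores $h$ against its competitors in $\mathcal H$, so it lies outside Definition 2.1.

**Theorem 4.1** (Upper bounds). *On every admissible problem, with probability at least $1-\delta$, every output of each rule satisfies*
$$\operatorname{err}(\hat h)\le 36\rho M\,\frac{d\log(2n+1)+\log(12/\delta)}n .$$

**Corollary 4.2.** *Let $d\ge d_0$ and fix $\delta\in(0,1/2]$. The sample complexities are as follows, where $\tilde\Theta$ hides a factor $O(\log(MNd/\varepsilon))$.*

| Learning rule | Sample complexity |
|---|---|
| SWS loss at the best temperature | $\tilde\Theta(MN^2d/\varepsilon)$ |
| Best pooled loss | $\tilde\Theta(MNd/\varepsilon)$ |
| Best class-independent objective, for $d\ge N$ | $\tilde\Theta(MNd/\varepsilon)$ |
| Pairwise comparison | $O\big((Md/\varepsilon)\log(Md/\varepsilon)\big)$ |

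*Uniformly over $\delta\le1/2$, the third row is $\tilde\Theta\big(MN(d+\log(1/\delta))/\varepsilon\big)$.*

## 5 Conclusion

For realizable binary verifiers under the $M$-Assumption, changing the pooling function improves the worst-case sample complexity of SWS by a factor $N$, up to a logarithm. When $d\ge\max\{N,d_0\}$, no class-independent objective gains more. A second factor $N$ can be saved by comparing candidates with one another.

## Limitations

The lower bounds use constructed classes. They are compatible with the consistency theorems of T. Jia et al. (2026) and do not predict benchmark performance. Binary verifiers are a special case of real-valued ones, but the upper bounds are proved only for binary verifiers, noiseless outcomes and exact optimization.

Theorem 3.1 does not cover penalties or optimizer biases that depend on the class or its parametrization. For $d\ll N$ at constant confidence, the optimal rate of general objectives remains open.

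## A Related Work

### A.1 Multiple Instance Learning

Sabato and Tishby (2012) bound the cost of predicting bag labels. Jang and Kwon (2024) ask which pooling architectures can learn instance labels.

Our upper bounds build on positive-unlabeled learning. Liu et al. (2002) choose the smallest hypothesis consistent with the labeled examples. Mansouri and Ben-David (2025) obtain nearly tight rates for that rule under a weight-ratio condition, which plays the role of Assumption 2.1. Their examples are single instances, so no horizon appears. Mixed pooling is known from computer vision (e.g., Lee et al., 2016), and the min–max rule follows the pattern of minimum distance estimation (Yatracos, 1985).

### A.2 Process Reward Models

The prefix formulation, the $M$-Assumption and the SWS loss are from T. Jia et al. (2026), the closest earlier work. Z. Jia et al. (2025) and Ren and Xie (2026) compare outcome and process supervision in offline reinforcement learning. The latter prove a horizon penalty for additive rewards and an exponential lower bound for all-success rewards. Their lower bounds concern policy optimization and apply to all learners. Ours separate learners that receive the same data.

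### A.3 Lower Bounds for Restricted Learners

Proper learners can fail in multiclass learning (Daniely and Shalev-Shwartz, 2014) and in smoothed positive-only learning (Lee et al., 2026). Hou (2026) uses tournaments to defeat local regularizers whose scores are fixed before the sample is drawn. In Theorem 3.1, the score may depend arbitrarily on the sample, and the learner that beats it is proper. Lemma B.3 is the standard blowing-up argument (see McDiarmid, 1989), applied after a shift.

## B Proof of Theorems

### B.1 Construction for Theorem 3.1

Let $L$ be the largest even integer at most $N$, so $L\ge N/2$. Identify $\mathbb Z_L$ with $\{1,\dots,L\}$. Write $u_1,\dots,u_L$ for the unit vectors of $\{0,1\}^L$ and $\oplus$ for addition modulo $2$.

We use the steps $0,1,\bot$, and read any other step as $\bot$. We use a dummy question $q_0$ and $Q$ *blocks* of $R\ge2$ questions each. Fix an integer $r\ge0$ with $Q\ge4r$.

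**Keys.** Assigning a *key* $w_q\in\{0,1\}^L$ to each question in the blocks defines a verifier. It accepts a prefix for $q$ exactly when the steps before the first $\bot$ (all steps, if there is no $\bot$) form an initial segment of $w_q$. It accepts all prefixes for other questions. This rule is monotone.

**Truth and distribution.** A parameter $\theta$ lists a pair $(z_q,k_q)\in\{0,1\}^L\times\mathbb Z_L$ for each question in the blocks. The truth $y_\theta$ has keys $z_q\oplus u_{k_q}$.

With probability $1-4\varepsilon$, the distribution $\mathbb P_\theta$ outputs $(q_0,\bot,\dots,\bot)$. Otherwise it picks $q$ uniformly from the blocks and outputs one of two trajectories of length $L$:

- with probability $M/(M+1)$, the wrong trajectory $(q,z_q)$, whose first error is at step $k_q$;
- with probability $1/(M+1)$, the correct trajectory consisting of the first $k_q-1$ bits of $z_q$, padded with $\bot$.

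Every correct prefix of the first trajectory is a prefix of the second, so Assumption 2.1 holds.

**Class.** A *decoy* of $\theta$ is a verifier obtained in two stages.

1. Choose $j\in\mathbb Z_L^Q$ with $j_b=1$ for all but at most $r$ blocks $b$. Give each question $q$ in block $b$ the key $z_q\oplus u_{k_q+j_b}$.
2. Overwrite the keys of at most $r$ questions arbitrarily.

Let $\mathcal H_\theta$ consist of $y_\theta$ and all decoys of $\theta$. A decoy uses the key $z_q\oplus u_{k_q+1}$ on at least a fraction $1-r/Q-r/(QR)\ge5/8$ of the questions in the blocks. On each of these it mislocates the error in $(q,z_q)$. Its error is therefore at least $4\varepsilon\cdot\frac12\cdot\frac58>\varepsilon$. Since $\mathcal H_\theta$ is finite,
$$\Phi\text{ fails whenever some decoy has score at most }\Phi(\mathcal D,y_\theta).\tag{2}$$

**Lemma B.1** (Dimension). *If $r\ge1$, then $\mathcal H_\theta$ has VC dimension less than $13r$.*

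*Proof.* Fix $x=13r$ prefixes, of which $x_b$ belong to block $b$ and $x_q$ to question $q$.

Consider a prefix for $q$ whose bit string before the first $\bot$ has length $l$. The set of $i$ for which the key $z_q\oplus u_i$ accepts it is $\{l+1,\dots,L\}$, a singleton, or empty. The accepting shifts $j_b$ thus form a cyclic interval. If $x_b\ge1$, varying $j_b$ therefore produces at most $2x_b$ patterns on block $b$.

Under an arbitrary key, the pattern on question $q$ is determined by the longest accepted bit string among the fixed prefixes, if there is one. If $x_q\ge1$, there are therefore at most $x_q+1\le2x_q$ such patterns.

Call these block patterns and question patterns *patches*. There are at most $4x$ of them. The pattern of any decoy arises from that of the decoy with $j\equiv1$ and no overwritten keys by applying at most $2r$ patches, block patches first. The number of patterns of $\mathcal H_\theta$ is hence at most
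$$1+\sum_{i\le2r}\binom{4x}{i}\le1+(26e)^{2r}\le1+5000^r<2^{13r}.\qquad\square$$

### B.2 A Symmetry That Fixes the Sample

Let $\omega$ be the list of the $n$ sampled questions and their outcomes. Its law does not depend on $\theta$, and $(\theta,\omega)$ determines $\mathcal D$. Call $\omega$ *simple* if no question other than $q_0$ occurs twice. It is simple with probability at least $1-n^2/R$.

Let $F$ be the set of questions other than $q_0$ that occur in $\omega$ with a correct outcome. Let $m_b$ be the number of questions of $F$ in block $b$, and put
$$W=|\{q\in F:k_q=L\}|.$$
Define a permutation of the possible pairs at question $q$ by
$$\pi_q(z,k)=\begin{cases}(z,\;k+1),&q\notin F,\\ (z\oplus u_k\oplus u_{k+1},\;k),&q\in F,\ k<L,\\ (z,\;k),&q\in F,\ k=L.\end{cases}$$
Its order is $L$ or $2$, and so divides $L$. For $j\in\mathbb Z_L^Q$, let $\theta^j$ be obtained by applying $\pi_q^{j_b}$ at every question $q$ of every block $b$. For fixed $\omega$, this is an action of $\mathbb Z_L^Q$ on the parameters.

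**Lemma B.2** (Hidden shifts). *Let $\omega$ be simple. Replacing $\theta$ by $\theta^j$ changes neither $\mathcal D$ nor $W$. Moreover, $y_{\theta^j}$ is a decoy of $\theta$ whenever*
$$W+\sum_{b:\,j_b\ne1}(1+m_b)\le r.\tag{3}$$

*Proof.* For $q\notin F$, the sample shows at most $z_q$, which $\pi_q$ preserves. For $q\in F$, simplicity implies that the sample shows only $k_q$ and the first $k_q-1$ bits of $z_q$. These are preserved too, and hence so is $W$.

Let $q$ lie in block $b$. If $q\notin F$, its key in $y_{\theta^j}$ is $z_q\oplus u_{k_q+j_b}$. The same formula holds if $q\in F$, $j_b=1$ and $k_q<L$, because
$$(z_q\oplus u_{k_q}\oplus u_{k_q+1})\oplus u_{k_q}=z_q\oplus u_{k_q+1}.$$
At most $W+\sum_{b:j_b\ne1}m_b\le r$ questions remain, and their keys can be overwritten. Condition (3) also ensures that at most $r$ blocks have $j_b\ne1$. $\square$

**Lemma B.3** (Descent near the diagonal shift). *Let $U$ map $\mathbb Z_L^Q$ to a totally ordered set. Let $a_1,\dots,a_Q>0$, $\sigma^2=\sum_ba_b^2$ and $0<\eta<1$. For uniform $J\in\mathbb Z_L^Q$, with probability at least $1-2\eta$ there is a $j$ with*
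$$U(J+j)\le U(J)\qquad\text{and}\qquad\sum_{b:\,j_b\ne1}a_b\le\sigma\sqrt{2\log(1/\eta)}.$$

*Proof.* Let $v$ be the least value of $U$ for which $A=\{U\le v\}$ has uniform measure at least $\eta$. Then $\Pr(U(J)<v)<\eta$. Define
$$f(x)=\min_{x'\in A}\sum_{b:\,x_b\ne x'_b}a_b.$$
Changing coordinate $b$ changes $f$ by at most $a_b$. McDiarmid's inequality therefore bounds each of $\Pr(f-\mathbb Ef\ge t)$ and $\Pr(f-\mathbb Ef\le-t)$ by $e^{-2t^2/\sigma^2}$.

Put $t_0=\sigma\sqrt{\log(1/\eta)/2}$. Since $\Pr(f=0)\ge\eta$, the lower tail gives $\mathbb Ef\le t_0$. The upper tail then gives $\Pr(f>2t_0)\le\eta$.

The point $J+\mathbf 1$ is uniform. With probability at least $1-2\eta$, we thus have both $U(J)\ge v$ and $f(J+\mathbf 1)\le2t_0$. Take $j=x'-J$, where $x'\in A$ attains $f(J+\mathbf 1)$. $\square$

### B.3 Proof of Theorem 3.1

Draw $\theta$ uniformly, independently of $\omega$ and of the seed of $\Phi$. It suffices to bound from below the failure probability on $(\mathcal H_\theta,y_\theta,\mathbb P_\theta)$, averaged over $\theta$.

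Condition on the seed, on a simple $\omega$, and on the orbit of $\theta$. Fix a representative $\theta_0$ of the orbit. Since $\theta$ is uniform on its orbit, we may write $\theta=\theta_0^J$ with $J$ uniform. By Lemma B.2, $\mathcal D$ and $W$ are now fixed, and so is the function
$$U(j)=\Phi(\mathcal D,y_{\theta_0^j}).$$
The truth has score $U(J)$, and $y_{\theta^j}$ has score $U(J+j)$. By (2) and Lemma B.2, the objective fails if some $j$ satisfies (3) and $U(J+j)\le U(J)$.

**Part (a).** Set $r=\lfloor d/13\rfloor$, $Q=\lfloor r^2/8000\rfloor$ and $R=50n^2$. For large $d_0$ we have $r\ge1$ and $Q\ge4r$. The problem is admissible by Lemma B.1.

The expected number of correct non-dummy draws is $\nu=4\varepsilon n/(M+1)\le4cd\min\{N,d\}$. For small $c$, this gives
$$\nu\le Q\qquad\text{and}\qquad\nu\le rL/100.$$
Put $a_b=1+m_b$. Each $m_b$ is at most a binomial variable of mean $\nu/Q\le1$, so $\mathbb E\sigma^2\le5Q$. Also $\mathbb EW\le\nu/L\le r/100$. By Markov's inequality, with probability at least $1-3/50$,
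$$\omega\text{ is simple},\qquad\sigma^2\le250Q,\qquad W\le r/2.$$
This event depends only on $\omega$ and the orbit. On it, apply Lemma B.3 with $\eta=1/50$. Since
$$\sigma\sqrt{2\log50}\le\sqrt{2000Q}\le r/2,$$
the resulting $j$ satisfies (3). The failure probability is at least $1-5/50=0.9$.

**Part (b).** Set $Q=1$ and $r=0$, so that $|\mathcal H_\theta|=2$. If $\omega$ is simple and $W=0$, then $j=1$ satisfies (3). With conditional probability at least $1/L$, the point $J$ maximizes $U$, and then $U(J+1)\le U(J)$.

We have $\Pr(W=0\mid\omega)=(1-1/L)^{|F|}$, and $|F|$ is at most a $\mathrm{Bin}(n,4\varepsilon/(M+1))$ variable. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\Pr(W=0)\ge\Big(1-\frac{4\varepsilon}{(M+1)L}\Big)^n\ge\exp\Big(-\frac{16\varepsilon n}{MN}\Big).$$
Choose $R$ so that $n^2/R$ is at most half the right side. Since $L\le N$, the claim follows. $\square$

### B.4 Proof of Theorem 3.2

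**Step 1: The example.** Fix $k\in\{2,\dots,N\}$ and put $p=1/(200n)$. Each question below has one wrong and one correct trajectory of length $N$. The two agree before the first error and differ at it.

| Question | First error | Probability of wrong trajectory | Probability of correct trajectory |
|---|---|---|---|
| $A$ | $N-k+1$ | $2\varepsilon$ | $2\varepsilon$ |
| $B_i$, $1\le i<d$ | $N$ | $Mp$ | $p$ |
| $C$ | $N$ | $1/8$ | $1/8$ |

Since $n\ge Md$, these probabilities sum to at most $\frac12+\frac1{100}+\frac14$. A correct dummy trajectory takes the remaining mass. Assumption 2.1 holds question by question.

The class consists of $y$ and the following modifications of it.

- For each $I\subseteq\{1,\dots,d-1\}$, the verifier $h_I$ flags the wrong trajectory of $A$ one step late, and flags every prefix of $B_i$ for $i\in I$.
- The verifier $h_C$ flags both trajectories of $C$ from step $N-1$ onward.

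Away from the listed trajectories, a prefix is flagged exactly when it extends a flagged one. The class has $2^{d-1}+2\le2^d$ members, so the problem is admissible. Every member other than $y$ has error greater than $\varepsilon$.

**Step 2: A typical sample.** Let $I$ be the set of indices $i$ whose correct trajectory is not sampled. Let $Z$ count the wrong draws from the questions $B_i$ with $i\in I$, and let $n_A$ count the wrong draws from $A$. Put $\mu=(d-1)M/200$. For large $d_0$, each of the following events has probability at least $49/50$.

1. The questions $B_i$ supply at least $3\mu/4$ wrong draws. This count is binomial with mean $\mu$, so Chebyshev's inequality applies.
2. At most $\mu/4$ of those draws have $i\notin I$. Their expected number is at most $\mu\cdot np=\mu/200$, so Markov's inequality applies.
3. $n_A\le100\varepsilon n$, by Markov's inequality.
4. Each trajectory of $C$ occurs between $n/16$ and $3n/16$ times, by Chebyshev's inequality and $n\ge d_0$.

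All four hold with probability above $0.9$, and then $Z\ge\mu/2\ge Md/800$. Fix such a sample.

Let $g(l)$ be the loss on a wrong trajectory of length $N$ with $l$ flagged prefixes. Since $h_I$ flags no sampled correct trajectory,
$$\Phi(\mathcal D,h_I)-\Phi(\mathcal D,y)=n_A\big(g(k-1)-g(k)\big)-Z\big(g(1)-g(N)\big).\tag{4}$$

**Step 3: Part (a).** Take $k=N$. It suffices to show that $y$ is not a minimizer for any $K>1$.

*Case $K\ge N/16$.* We use (1) and $\log(1+x)\ge x/6$ on $[0,16]$ to get
$$g(N)=0,\qquad g(N-1)\le\frac1{(N-1)K},\qquad g(1)\ge\frac{N-1}{6K}.$$
Thus (4) is negative if $n_A<Z(N-1)^2/6$. This holds for small $c$, because $n_A\le100cMN^2d$ and $Z(N-1)^2/6\ge MN^2d/19200$.

*Case $K<N/16$.* Here $N>16$. On each wrong draw from $C$, the verifier $h_C$ saves
$$g(1)-g(2)=\log\Big(1+\frac{N/2}{K+N/2-1}\Big)\ge\log\frac{17}9>\frac35.$$
On each correct draw from $C$, it pays $\log(1+2K/(N-2))\le1/7$. There are at most three times as many correct draws as wrong ones, so $h_C$ has strictly smaller loss than $y$.

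**Step 4: Part (b).** Choose $k$, before sampling, to minimize $a=g(k-1)-g(k)$. Then $g(1)-g(N)\ge(N-1)a$.

If $a\le0$, the verifier $h_\emptyset$ scores no worse than $y$. If $a>0$, then (4) is at most $a\,(n_A-Z(N-1))$. This is negative for small $c$, because $n_A\le100cMNd$ and $Z(N-1)\ge MNd/1600$. In either case some minimizer differs from $y$. $\square$

### B.5 Proof of Theorem 4.1

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a family of events has at most $G$ traces on any $2n$ points, and put $\beta=(\log G+\log(4/\delta'))/n$. Then each of
$$\mathbb P(E)-\mathbb P_n(E)\le2\sqrt{\beta\,\mathbb P(E)},\qquad\mathbb P_n(E)-\mathbb P(E)\le2\sqrt{\beta\,\mathbb P_n(E)}$$
holds for all $E$ in the family with probability at least $1-\delta'$. They imply $\mathbb P(E)\le2\mathbb P_n(E)+4\beta$ and $\mathbb P_n(E)\le2\mathbb P(E)+4\beta$, respectively.

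**Step 1: Reduction to an empirical inequality.** Split the mistakes of $h$ into three events:

- $\mathrm{Alarm}(h)$: the trajectory is correct and $h$ flags it;
- $\mathrm{Early}(h)$: it is wrong and $t_h<t_y$;
- $\mathrm{Late}(h)$: it is wrong and $t_h>t_y$.

By monotonicity, membership in each event is determined by the value of $h$ on at most one prefix, which depends only on $\tau$ and $y$. These prefixes are, respectively, the full trajectory, the last correct prefix and the first wrong prefix. Sauer's lemma gives $G\le(2n+1)^d$ for each family.

Put $\gamma=4(d\log(2n+1)+\log(12/\delta))/n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\mathbb P(\mathrm{Alarm})\le2\mathbb P_n(\mathrm{Alarm})+\gamma,\quad \mathbb P_n(\mathrm{Early})\le2\mathbb P(\mathrm{Early})+\gamma,\quad \mathbb P(\mathrm{Late})\le2\mathbb P_n(\mathrm{Late})+\gamma.$$

Apply Assumption 2.1 to the set of correct prefixes that $h$ flags. This gives $\mathbb P(\mathrm{Early}(h))\le M\,\mathbb P(\mathrm{Alarm}(h))$. Hence every $h\in V$ satisfies
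$$\mathbb P(\mathrm{Alarm}(h))\le\gamma,\qquad\mathbb P(\mathrm{Early}(h))\le M\gamma,\qquad\mathbb P_n(\mathrm{Early}(h))\le3M\gamma.$$
It remains to show that each rule satisfies
$$\hat h\in V\qquad\text{and}\qquad\mathbb P_n(\mathrm{Late}(\hat h))\le\rho\max_{h\in V}\mathbb P_n(\mathrm{Early}(h)).\tag{5}$$
Indeed, (5) gives $\operatorname{err}(\hat h)\le\gamma+M\gamma+6\rho M\gamma+\gamma\le9\rho M\gamma$, which is the claimed bound.

**Step 2: Pairwise comparison.** Since $y\in V$,
$$\mathbb P_n(t_y<t_{\hat h})\le\max_{h'\in V}\mathbb P_n(t_{h'}<t_{\hat h})\le\max_{h'\in V}\mathbb P_n(t_{h'}<t_y).$$
Members of $V$ raise no alarms on the sample, so this is (5) with $\rho=1$.

**Step 3: The two pooled losses.** Let $g_T(l)$ be the loss on a wrong trajectory with $l$ of $T$ prefixes flagged. Both losses have $g_T(0)=\infty$ and vanish on unflagged correct trajectories. They also have three further properties:

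1. $0\le g_T(l)\le1/(2n)$ for $1\le l\le T$;
2. $g_T(l-1)-g_T(l)\ge1/(2n\rho)$ for $2\le l\le T$;
3. flagging a correct trajectory costs more than $1/2$.

For SWS, $K=2nN$. Property 1 follows from $g_T(l)\le N/K$. For property 2, consecutive values of $(T-l)/(lK)$ lie in $[0,1]$ and differ by $T/(l(l-1)K)\ge1/(NK)$. The losses therefore differ by at least $1/(2NK)=1/(4nN^2)$. For property 3, the cost is at least $\log(1+K/N)\ge\log3$.

For mixed pooling, $g_T(l)=-\log(1-\kappa(T-l)/T)\le2\kappa$. Consecutive values differ by at least $\kappa/N=1/(4nN)$. Flagging a correct trajectory costs at least $\log(1/\kappa)\ge\log4$.

By property 1, the truth has total loss at most $1/2$. A minimizer $\hat h$ therefore lies in $V$ and flags every sampled wrong trajectory. Relative to $y$, it pays at least $1/(2n\rho)$ on each late trajectory and saves at most $1/(2n)$ on each early one. Its total loss is at most that of $y$, which gives (5). $\square$

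### B.6 Proof of Corollary 4.2

For $\delta\le1/2$, the bound of Theorem 4.1 is at most $\varepsilon$ whenever
$$n\ge C\,\frac{\rho M}\varepsilon\Big(d\log\frac{\rho Md}\varepsilon+\log\frac1\delta\Big),$$
where $C$ is an absolute constant. This proves all the upper bounds.

For the first two lower bounds, apply Theorem 3.2 at the largest integer in its range. If the range contains no integer, then $N$ is bounded by an absolute constant, and Theorem 3.1(a) gives the same order.

For $d\ge N$, Theorem 3.1(a) gives the lower bound $\Omega(MNd/\varepsilon)$. Theorem 3.1(b) gives the lower bound $\frac{MN}{16\varepsilon}\log\frac1{2N\delta}$. Since $\log(2N)\le d$, the larger of the two is $\Omega\big(MN(d+\log(1/\delta))/\varepsilon\big)$. $\square$
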